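# 3-D Generic Localizability of 12-Connected Networks with Mixed Local Relative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers 3-D networks with an undirected sensing graph. Every node carries one of five sensors (relative position, distance, bearing, angle, or ratio-of-distance) in a local frame of unknown orientation. We prove that a network with generic node positions and four anchors is uniquely localizable, for every assignment of sensors, whenever its graph is 12-connected. No cliques or triangles are needed, and 12 cannot be replaced by 11. It suffices that the connectivity holds after suitable clusters of known shape are completed. For generic positions, the graph condition of Fang, Li and Xie falls under the case of a single cluster. We also obtain tolerance to faulty sensors at higher connectivity, and local exponential convergence of a distributed gradient algorithm.

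## I. Introduction

Network localization asks for the positions of free nodes, given the positions of a few anchors and measurements between neighbors. Every localization algorithm relies on localizability, that is, on the data having only one solution.

Localizability has mostly been studied for one sensor type at a time. For distances it is governed by global rigidity [2]. Villányi [3] proved that every $d(d+1)$-connected graph is generically globally rigid in $\mathbb R^d$, which settled a conjecture of Lovász and Yemini [4]. Lower connectivity suffices when the edges are covered by cliques of five nodes [5]. Recent conditions for angles and local bearings are given in [6], [7].

Less is known when the sensors differ from node to node. The results in [8], [9] are planar, and [9] shows that rigidity depends strongly on how the sensors are assigned. In 3-D, Fang, Li and Xie [1] allow all five types. They assume that every free node lies in a clique of five nodes, and they extract linear displacement constraints from these cliques. Their graph condition [1, Theorem 2] gives localizability when the network is infinitesimally angle-displacement rigid and has three non-collinear anchors. This method leaves out many well connected networks, including some in which every node lies in a large clique.

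In contrast to [1], this paper needs no cliques. We show that, for generic positions and four anchors, 12-connectivity guarantees localizability under every assignment of the five sensor types. Thus the sharp threshold for distances remains valid for arbitrary mixtures. This does not follow from [3]. A node that senses only directions passes no scale between its edges, so there may be arbitrarily many unknown scales, and the count in [3] has no margin per node to pay for them.

Our proof uses Villányi's vertex elimination and random ordering [3]. It also uses Connelly's observation that the stresses of a generic framework are stresses of every equivalent framework [10], which is developed further in [11], [12]. The new parts are the rank estimates for mixed sensors and a biased ordering that pays for all the unknown scales.

Sections II and III give the preliminaries and the problem. Section IV proves the localizability condition and treats a distributed algorithm. Section V contains examples, including the proof of sharpness, and Section VI concludes.

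## II. Preliminaries of Generic Rigidity

### A. Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes, and let $\mathcal N_i$ be the set of neighbors of $i$. The graph is *$k$-connected* if deleting fewer than $k$ nodes never disconnects it. With this convention, complete graphs are $k$-connected for all $k$. Every other $k$-connected graph has minimum degree at least $k$.

A configuration $p=(p_i)\in\mathbb R^{3n}$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost all configurations are generic. For two configurations $p,q$, put

$$e_{ij}=p_j-p_i,\qquad \bar e_{ij}=q_j-q_i,\qquad \lambda_{ij}=\|\bar e_{ij}\|/\|e_{ij}\|.$$

We call $\lambda_{ij}$ the *stretch* of $ij$, and require it to be positive on edges. The configuration $q$ is *similar* to $p$ if $q_i=sOp_i+\tau$ for all $i$, with $s>0$ and $O\in O(3)$. We write $x\parallel e$ if $x$ is a multiple of $e$, possibly zero.

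### B. Uniform and Conformal Nodes

**Definition 1.** Node $i$ is *uniform* if $\lambda_{ij}$ has the same value $\lambda_i$ for all $j\in\mathcal N_i$. It is *conformal* if there is $O_i\in O(3)$ with $\bar e_{ij}=\lambda_{ij}O_ie_{ij}$ for all $j\in\mathcal N_i$.

Equivalently, a uniform node has the same distance ratios in $p$ and $q$, and a conformal node has the same angles.

### C. Dependencies among Measurements

The following lemma is Connelly's argument [10], stated for rational functions.

**Lemma 1.** *Let $p$ be generic. Let $f_1,\dots,f_N$ be rational functions over $\mathbb Q$ whose denominators do not vanish at $q$, and suppose $f_k(q)=f_k(p)$ for all $k$. If $\sum_k y_k\nabla f_k(p)=0$, then $\sum_k y_k\nabla f_k(q)=0$.*

*Proof.* Renumber so that $f_1,\dots,f_r$ is a maximal algebraically independent subfamily. By the Jacobian criterion and genericity, their gradients at $p$ are linearly independent.

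For $k>r$, choose a nonzero polynomial relation $H(f_1,\dots,f_r,f_k)=0$ over $\mathbb Q$ of least degree in the last variable. The derivative of $H$ in that variable, evaluated at these functions, is a nonzero rational function. It is nonzero at $p$ and has the same value at $q$. Differentiating the relation gives $\nabla f_k=\sum_{l\le r}c_{kl}\nabla f_l$, with the same coefficients at $p$ and at $q$. The hypothesis says that $y_l+\sum_{k>r}y_kc_{kl}=0$ for all $l\le r$, which gives the conclusion. ∎

## III. Problem Statement

We use the sensing model of [1]. Each node $i$ has a right-handed local frame of unknown orientation. For all its neighbors $j,k$, it measures one of the following:

1. the distances $\|e_{ij}\|$;
2. the ratios $\|e_{ij}\|/\|e_{ik}\|$;
3. the angles between $e_{ij}$ and $e_{ik}$;
4. the bearings $e_{ij}/\|e_{ij}\|$ in its local frame;
5. the relative positions $e_{ij}$ in its local frame.

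A configuration $q$ is *feasible* if it agrees with $p$ on the anchors and reproduces all readings for some choice of the local frames. The network is *localizable* if $p$ is the only feasible configuration. For feasible $q$, nodes of types 1 and 2 are uniform, and nodes of types 3, 4 and 5 are conformal.

**Assumption 1.** The configuration $p$ is generic, $n\ge4$, and no node is isolated.

**Problem 1.** Under Assumption 1, find a condition on the graph and the anchors that guarantees localizability for every assignment of sensors.

## IV. Network Localization with Arbitrary Mixtures of Measurements

Call $(\mathcal G,p,q)$ *ambiguous* if $\mathcal G$ is 12-connected, $p$ is generic, every node is uniform or conformal, and $q$ is not similar to $p$. We will show that no such triple exists. In Sections IV-A to IV-C, we fix an ambiguous triple with the fewest nodes.

Let $U$ be the set of uniform nodes and let $C=\mathcal V\setminus U$. Each node of $C$ is conformal and has edges of at least two different stretches. The nonempty sets $U_\lambda=\{i\in U:\lambda_i=\lambda\}$ are called *levels*, and $m$ is their number. All neighbors of a node of $U_\lambda$ lie in $U_\lambda\cup C$.

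### A. Reduction of the Network

**Definition 2.** For $i\in U$, a set $X\subseteq\mathcal N_i$ is *consistent* if some $3\times3$ matrix $M$ satisfies $\bar e_{ij}=\lambda_iMe_{ij}$ for all $j\in X$, and $M=O_j$ for all $j\in X\cap C$.

By genericity, any three nodes of a consistent set determine $M$.

**Lemma 2.** *Every node has at least 12 neighbors, and $\mathcal N_i$ is inconsistent for every $i\in U$.*

*Proof.* A triangle has two uniform nodes or two conformal nodes. In either case its three stretches are equal, as observed in [1]. If $\mathcal G$ were complete, all stretches would be equal and $q$ would be similar to $p$. Hence $\mathcal G$ is not complete, and the degree bound follows.

Suppose that $\mathcal N_i$ is consistent with matrix $M$. Then $e_{ij}^T(M^TM-I)e_{ij}=0$ for all $j\in\mathcal N_i$. The matrices $ee^T$ of six generic vectors span the symmetric matrices, so $M$ is orthogonal. Thus $q$ is similar to $p$ on $\mathcal N_i\cup\{i\}$, with linear part $\lambda_iM$.

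Delete $i$ and join all pairs in $\mathcal N_i$. The new graph is 12-connected, because any path through $i$ can bypass it. A node $j\in\mathcal N_i\cap U$ stays uniform since $\lambda_j=\lambda_i$. A node $j\in\mathcal N_i\cap C$ stays conformal since $O_j=M$. By minimality, $q$ is similar to $p$ on $\mathcal V\setminus\{i\}$. The two similarities agree on four affinely independent points, so they coincide. This contradicts ambiguity. ∎

### B. Construction of Equilibrium Constraints

A *load* consists of

- a scalar $a_{ij}=a_{ji}$ for every edge with an end in $U$;
- a vector $F_{ij}\perp e_{ij}$ for every $i\in C$ and $j\in\mathcal N_i$.

All other $a_{ij}$ and $F_{ij}$ are read as zero. On the vector space of loads, define the linear maps

$$
\begin{aligned}
P_i&=\sum_{j\in\mathcal N_i}\Big(\frac{a_{ij}e_{ij}}{\|e_{ij}\|^2}+F_{ij}-F_{ji}\Big), && i\in\mathcal V,\\
Q_i&=\sum_{j\in\mathcal N_i}\Big(\frac{a_{ij}\bar e_{ij}}{\|\bar e_{ij}\|^2}+\frac{O_iF_{ij}-O_jF_{ji}}{\lambda_{ij}}\Big), && i\in\mathcal V,\\
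T_i&=\sum_{j\in\mathcal N_i}e_{ij}\times F_{ij}, && i\in C,\\
S_\lambda&=\sum_{ij\in\mathcal E:\ \lambda_{ij}=\lambda}a_{ij}, && U_\lambda\ne\emptyset .
\end{aligned}
$$

Let $\Phi=(P,Q,T,S)$.

**Lemma 3.** *The map $\Phi$ satisfies*

$$\operatorname{Rank}\Phi\le 3|U|+6|C|+m-3. \tag{1}$$

*Proof.* Since $\sum_iP_i=0$, the bound holds for $(P,T,S)$. It therefore suffices to show that a load with $P=0$, $T=0$ and $S=0$ has $Q=0$.

Fix $i\in C$ and number its neighbors $1,\dots,k$. Let $f_{jl}$ be the squared cosine of the angle between $e_{ij}$ and $e_{il}$, viewed as a function of the $k$ edge vectors. It is invariant under a common orthogonal map and under separate scalings of these vectors. Its gradient therefore lies in

$$\Big\{(F_j)_j:\ F_j\perp e_{ij},\ \sum_je_{ij}\times F_j=0\Big\},$$

which has dimension $2k-3$.

The $2k-3$ functions $f_{12}$, $f_{1j}$, $f_{2j}$ $(j\ge3)$ have independent gradients. Indeed, $\nabla f_{12}\neq0$, and only $f_{1j},f_{2j}$ depend on $e_{ij}$. Their derivatives in $e_{ij}$ are nonzero multiples of the projections of $e_{i1},e_{i2}$ onto $e_{ij}^\perp$, and these projections are independent.

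Since $T_i=0$, some linear combination $\varphi_i$ of the $f_{jl}$ has partial gradients $F_{ij}$ at $p$. By the invariances, its partial gradients at $q$ are $O_iF_{ij}/\lambda_{ij}$.

Now consider

$$\psi(x)=\sum_{ij\in\mathcal E}a_{ij}\log\|x_j-x_i\|+\sum_{i\in C}\varphi_i(x).$$

We have $\nabla\psi(p)=-P$ and $\nabla\psi(q)=-Q$. Since $S=0$, the first sum is a linear combination of logarithms of squared length ratios, each taken between two edges of equal stretch. These ratios and the squared cosines are rational functions with equal values at $p$ and $q$. Hence $\nabla\psi$ is a combination of their gradients, with the same coefficients at both points. Lemma 1 gives $Q=0$. ∎

We next bound the rank from below. Put $\Phi_i=(P_i,Q_i)$ for $i\in U$, and $\Phi_i=(P_i,Q_i,T_i)$ for $i\in C$. For $X\subseteq\mathcal N_i$, let $\rho_i(X)$ be the rank of $\Phi_i$ on the loads supported on the edges between $i$ and $X$. For $i\in U$, let $\rho_i^+(X)$ be the rank of $(\Phi_i,S_{\lambda_i})$ on the same loads. Both are nondecreasing in $X$.

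Order the nodes, and let $X_i$ be the set of neighbors that precede $i$. Call the earliest node of each level its *leader*. Group the load variables by the later end of their edge. Then $\Phi_i$ vanishes on the groups of all nodes before $i$. If $i$ is a leader, so does $S_{\lambda_i}$. Thus $\Phi$ is block triangular, and every order gives

$$\operatorname{Rank}\Phi\ \ge\sum_{i\text{ a leader}}\rho_i^+(X_i)+\sum_{i\text{ not a leader}}\rho_i(X_i). \tag{2}$$

### C. Rank Contributions of the Nodes

Let $X_i^0$ be the set of neighbors that precede $i$ in a uniformly random order. For $Y\subseteq\mathcal N_i$, the size of $X_i^0\cap Y$ is uniform on $\{0,\dots,|Y|\}$. Given its size, it is a uniformly random subset of $Y$.

*1) Uniform nodes.* For $i\in U$ and $X\subseteq\mathcal N_i$, put

$$g_i(X)=\mathbf 1[X\text{ is inconsistent}]+\begin{cases}3,&X\cap C\ne\emptyset,\\ \min(|X|,3),&X\cap C=\emptyset.\end{cases}$$

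This function is nondecreasing in $X$.

**Lemma 4.** *Let $i\in U$.*

*(a) We have $\rho_i(X)\ge g_i(X)$. If $|X\cap C|\ge3$, then $\rho_i^+(X)\ge g_i(X)+1$.*

*(b) Suppose $i$ has at least $b$ neighbors in $C$, where $0\le b\le11$, or $b=12$ and $\mathcal N_i\subseteq C$. Then $\mathbb E\,g_i(X_i^0)\ge3+b/52$.*

*Proof.* (a) Let $W\subseteq\mathbb R^3\times\mathbb R^3$ be the image under $(P_i,\lambda_iQ_i)$ of the loads between $i$ and $X$. A neighbor $j\in U$ contributes the line spanned by $(e_{ij},\bar e_{ij}/\lambda_i)$. A neighbor $j\in C$ contributes all pairs $(F,O_jF)$, where

$$F=a_{ij}e_{ij}/\|e_{ij}\|^2-F_{ji}$$

ranges over $\mathbb R^3$ and $a_{ij}=F\cdot e_{ij}$.

The projection of $W$ to the first factor has dimension equal to the second term of $g_i(X)$. If this projection is injective, then $W$ lies in the graph of a matrix $M$, and $X$ is consistent. This proves the first claim.

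Suppose $|X\cap C|\ge3$ and $\rho_i^+(X)=g_i(X)$. Then $\dim W\le4$, and on these loads $S_{\lambda_i}$ is a linear function of $\Phi_i$. So there are $\alpha,\beta$ with $e_{ij}=\alpha+O_j^T\beta$ for all $j\in X\cap C$. In particular, these $O_j$ are pairwise distinct.

On the other hand, $\dim W^\perp\ge2$, and each $(\alpha',\beta')\in W^\perp$ satisfies $O_j^T\beta'=-\alpha'$ for all $j\in X\cap C$. Hence the maps $O_j^T$ agree on a plane. At most two orthogonal maps of $\mathbb R^3$ have a given restriction to a plane, a contradiction.

(b) If $i$ has a neighbor $j\in C$, then by Lemma 2 some neighbor $x$ violates the conditions for $M=O_j$. So $\{j,x\}$ is inconsistent. If $i$ has no such neighbor, some four neighbors are inconsistent. In both cases we can extend to an inconsistent set $Y$ of 12 neighbors with $|Y\cap C|\ge b$.

Let $\pi_r$ be the proportion of inconsistent $r$-subsets of $Y$. For $r\ge4$, an inconsistent $(r+1)$-set has at most one consistent $r$-subset, since two such subsets would share three nodes and hence the same $M$. Therefore $\pi_r\ge\frac r{r+1}\pi_{r+1}$. As $\pi_{12}=1$, we get $\pi_r\ge r/12$ for $r\ge4$.

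A random subset of size 1 or 2 meets $C$ with probability at least $b/12$. Hence

$$13\,\mathbb E\,g_i(X_i^0)\ge\Big(1+\frac{2b}{12}\Big)+\Big(2+\frac b{12}\Big)+30+\sum_{r=4}^{12}\frac r{12}=39+\frac b4 .\qquad∎$$

**Remark 1.** For $b=0$, this is the count in [3, Lemma 3.2]. It gives exactly 3 and leaves nothing for the term $m$ in (1).

*2) Conformal nodes.* Fix $i\in C$, and write $e_j=e_{ij}$ and $\kappa_j=1/\lambda_{ij}$.

**Lemma 5.** *Let $X\subseteq\mathcal N_i$.*

*(a) For $|X|=1$, $|X|=2$ and $|X|\ge3$, we have $\rho_i(X)\ge3$, $5$ and $6$, respectively.*

*(b) Suppose $\kappa$ is not constant on $X$, and either $|X|\ge7$ or $\kappa$ takes some value at least three times on $X$. Then $\rho_i(X)\ge8$. If moreover no value is taken $|X|-1$ times, then $\rho_i(X)=9$.*

*(c) Suppose $X\subseteq U$ and $\kappa$ is injective on $X$. For $|X|=1,2,3$ and $|X|\ge4$, we have $\rho_i(X)\ge3,6,8$ and $9$, respectively.*

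*Proof.* We have $\rho_i(X)=9-\dim K$, where $K$ consists of the triples $(\alpha,\beta,\omega)$ for which $\alpha\cdot P_i+(O_i\beta)\cdot Q_i+\omega\cdot T_i$ vanishes on the loads between $i$ and $X$. Testing against $F_{ij}$, $a_{ij}$ and $F_{ji}$ in turn shows that elements of $K$ satisfy

$$\alpha+\kappa_j\beta+\omega\times e_j\parallel e_j\qquad(j\in X), \tag{3}$$

$$\alpha+\kappa_j\beta+\omega\times e_j=0\qquad(j\in X\cap U), \tag{4}$$

$$\beta=0\ \Longrightarrow\ \alpha\parallel e_j\text{ and }\omega\parallel e_j\qquad(j\in X\cap C). \tag{5}$$

(a) It suffices to show that $K\cap\{\beta=0\}$ has dimension at most 3, 1 and 0, respectively. For one node, this follows from (4) or (5). Two nodes, at least one of them in $C$, force $\alpha=\omega=0$. Two nodes $j,k\in U$ force $\omega\parallel e_j-e_k$, and $\omega$ determines $\alpha$. Three nodes of $U$ therefore force $\alpha=\omega=0$.

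(b) By the proof of (a), every nonzero element of $K$ has $\beta\ne0$. We claim that it satisfies

$$\omega=0,\qquad\alpha=-\kappa_0\beta\quad\text{for some }\kappa_0\in\mathbb R. \tag{6}$$

First suppose that three nodes have the same value $\kappa_0$, and put $\alpha'=\alpha+\kappa_0\beta$. Their conditions (3) read $(\alpha'+\omega\times e_j)\times e_j=0$. If the three $e_j$ are the standard basis, this system gives $\omega_2=-\omega_1$, $\omega_3=-\omega_2$ and $\omega_1=-\omega_3$, so $\omega=\alpha'=0$. Its matrix has polynomial entries, so it also has full column rank for generic $e_j$. This proves (6) in the first case.

Now suppose $|X|\ge7$, and put $\nu=\beta\times\alpha$. By (3), each $e_j$ with $j\in X$ is a zero of

$$h(x)=\det(x,\beta,\alpha+\omega\times x)=\nu\cdot x+(\beta\cdot x)(\omega\cdot x)-(\beta\cdot\omega)\|x\|^2 .$$

This is the critical quadric of visual motion analysis [13]. Suppose $(\nu,\omega)\ne0$. Then $h$ is not the zero polynomial. Indeed, if its quadratic part vanishes, then taking $x\perp\beta$ gives $\beta\cdot\omega=0$, and hence $\omega=0$.

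Rescaling $\beta$ and $(\alpha,\omega)$ separately does not change the zeros of $h$. Normalize one coordinate of $\beta$ to 1. The corresponding coordinate of $\nu$ is then determined by $\nu\cdot\beta=0$. Normalize one of the other five coordinates of $(\nu,\omega)$ to 1. The coefficients of $h$ now lie in a field generated over $\mathbb Q$ by six numbers. The coordinates of seven zeros of $h$ therefore have transcendence degree at most $6+7\cdot2=20$. But seven of the $e_j$ have 21 algebraically independent coordinates. Hence $\nu=\omega=0$, which proves (6).

By (3) and (6), $(\kappa_j-\kappa_0)\beta\parallel e_j$ for all $j\in X$. No two $e_j$ are parallel and $\kappa$ is not constant, so exactly one node $j$ has $\kappa_j\ne\kappa_0$. Since $|X|\ge4$, both $j$ and $\kappa_0$ are determined by $X$. Thus $K$ lies in the span of $(-\kappa_0e_j,e_j,0)$. If no value is taken $|X|-1$ times, then $K=0$.

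(c) One node gives three independent equations (4). Two nodes, say 1 and 2, determine $\alpha$ and $\beta$ from $\omega$. For a further node $j$, write $\kappa_j=t_j\kappa_1+(1-t_j)\kappa_2$. Then (4) gives $\omega\parallel e_j-t_je_1-(1-t_j)e_2$. By affine independence, this vector is nonzero, and the vectors of two further nodes are not parallel. ∎

**Lemma 6.** *Suppose $i\in C$ has neighbors in at least $c$ different levels. If $0\le c\le8$, then $\mathbb E\,\rho_i(X_i^0)\ge6+5c/78$. If $c\ge9$, then $\mathbb E\,\rho_i(X_i^0)\ge7.1$.*

*Proof.* Choose $c$ neighbors in different levels. For $c\ge7$, Lemma 5(c) gives

$$\mathbb E\,\rho_i(X_i^0)\ge9-\frac{9+6+3+1}{c+1},$$

which implies the claims.

For $c\le6$, extend the chosen neighbors to a set $Y$ of 12 neighbors on which $\kappa$ is not constant.

**Case (1).** Some value is taken 11 times on $Y$. Then $c\le2$. A random $r$-subset contains the exceptional node with probability $r/12$. By Lemma 5(a) and (b),

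$$13\,\mathbb E\,\rho_i(X_i^0)\ge3+5+60+2\sum_{r=4}^{12}\frac r{12}=80,$$

and $80/13>6+10/78$.

**Case (2).** No value is taken more than 10 times. Then $Y$ splits into two parts of size at least 2 that share no value of $\kappa$. For one part, take all nodes with some repeated value, or any two nodes if no value is repeated.

Put $w(0)=3$, $w(1)=1$, and $w(k)=0$ for $k\ge2$. For $X\subseteq Y$ with $|X|\ge7$, Lemma 5 shows that $9-\rho_i(X)$ is at most the sum of $w(|X\cap Y'|)$ over the two parts $Y'$. Since $w$ is nonincreasing, we may shrink the parts to sizes 2 and 6. The expected losses for $r=7,\dots,12$ then total at most

$$\sum_{r=7}^{12}\frac{3\binom{12-r}2+r(12-r)}{66}+\frac6{\binom{12}7}=\frac{185}{66}+\frac1{132}<3 .$$

Hence $13\,\mathbb E\,\rho_i(X_i^0)\ge3+5+4\cdot6+6\cdot9-3=83$, and $83/13=6+30/78$. ∎

### D. Network Localizability

**Theorem 1.** *Let $\mathcal G$ be 12-connected and let $p$ be generic. Let $q$ place adjacent nodes at distinct points. If every node is uniform or conformal, then $q$ is similar to $p$.*

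*Proof.* Otherwise, take a smallest ambiguous triple as above.

**Case (1).** $|C|\le11$. Then $\mathcal G-C$ is connected, so $m=1$. Apply (2) to a uniformly random order. Lemmas 4 and 6 give $\operatorname{Rank}\Phi\ge3|U|+6|C|$, which contradicts (1).

**Case (2).** $|C|\ge12$. Consider a level of size $t$. By Menger's theorem, there are $\min(t,12)$ disjoint paths from it to $C$. Each path leaves the level along an edge into $C$. So we can fix a matching of size $\min(t,12)$ between the level and $C$. Do this for every level.

For $v\in C$, let $c_v$ be the number of these matchings that use $v$. Call $v$ *light* if $c_v\le8$, and *heavy* otherwise.

Start from a uniformly random order. Independently of this order and of each other, *promote* each heavy node with probability $2/15$. Move the promoted nodes to the front, and apply (2) to the resulting order. Every node $i$ that is not promoted has $X_i\supseteq X_i^0$.

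Give each $i\in U$ the charge $\mathbb E\,g_i(X_i)$, and each $v\in C$ the charge $\mathbb E\,\rho_v(X_v)$. Give each level a bonus equal to the probability that its leader has at least three earlier neighbors in $C$. By (2) and Lemma 4(a), the charges and bonuses total at most $\operatorname{Rank}\Phi$. Finally, let every light node transfer $5/78$ to each of its matching partners.

*Nodes of $C$.* By Lemma 6, a light node keeps a charge of at least 6. A heavy node has charge at least $\frac{13}{15}\cdot7.1>6$.

*Nodes of $U$.* By Lemma 4(b), each has charge at least 3. Let $i$ be a matched node in a level of size $t$, with partner $v$. It has at least $b=\max(13-t,1)$ neighbors in $C$, and if $b=12$ then all its neighbors are in $C$. If $v$ is light, the final charge of $i$ is at least

$$3+\frac b{52}+\frac5{78}\ \ge\ 3+\frac{b+4}{60}.$$

If $v$ is heavy, choose $x\in\mathcal N_i$ such that $\{v,x\}$ is inconsistent, as in the proof of Lemma 4(b). Given that $v$ is promoted, $X_i$ contains $v$, and it contains $x$ with probability at least $1/2$. So the charge of $i$ is at least

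$$\frac{13}{15}\Big(3+\frac b{52}\Big)+\frac2{15}\cdot\frac72=3+\frac{b+4}{60}.$$

*Levels.* We claim that the charges in a level of size $t$, together with its bonus, total at least $3t+1$. For $t\ge12$, the charges exceed $3t$ by at least $12\cdot\frac5{60}=1$. For $t\le12$, they exceed it by at least $t(17-t)/60$, which is at least 1 when $t\ge5$.

For $t\le4$, condition on which node $i$ is the leader, and fix $13-t$ of its neighbors in $C$. Together with the level, they form a set of 13 nodes. In the uniform order, the first three of these all lie in $C$ with probability $\binom{13-t}3/\binom{13}3$, independently of the order within the level. Promotion keeps these three ahead of $i$. We obtain the following lower bounds.

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| excess charge | 16/60 | 30/60 | 42/60 | 52/60 |
| bonus | 220/286 | 165/286 | 120/286 | 84/286 |

In each column the two bounds add up to more than 1, which proves the claim.

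Summing gives $\operatorname{Rank}\Phi\ge3|U|+6|C|+m$, which contradicts (1). ∎

Theorem 1 can be combined with any shape information that is already available.

**Definition 3.** A set $X\subseteq\mathcal V$ is a *cluster* if

- every feasible configuration is similar to $p$ on $X$, and
- every node of $X$ has at least three of its neighbors, or all of them, in $X$.

Given any family of clusters, possibly empty, the *completed graph* $\hat{\mathcal G}$ is obtained by joining all pairs within each cluster.

**Theorem 2.** *Suppose Assumption 1 holds, and $\mathcal G$ or some completed graph $\hat{\mathcal G}$ is 12-connected. Then, whatever the sensor types, the network is localizable if and only if one of the following holds:*

1. *there are at least four anchors;*
2. *there are three anchors, and some node with at least three neighbors measures bearings or relative positions.*

*Proof.* (Sufficiency) Let $q$ be feasible. On each chosen cluster $X$, it is the image of $p$ under a similarity with linear part $s_XO_X$.

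Suppose $i$ is uniform in $\mathcal G$. Every cluster $X$ containing $i$ contains a neighbor of $i$, so $s_X=\lambda_i$. Hence $i$ is uniform in $\hat{\mathcal G}$.

If $i$ is not uniform in $\mathcal G$, then it is conformal, and no cluster contains $i$ together with all its neighbors. Every cluster $X$ containing $i$ then contains three neighbors of $i$, so $O_X=O_i$. Hence $i$ is conformal in $\hat{\mathcal G}$.

By Theorem 1, $q$ is the image of $p$ under one similarity, and this similarity fixes the anchors. With four anchors it is the identity. With three it is the identity or the reflection in their plane. The reflection reverses the sign of $\det(e_{ij},e_{ik},e_{il})$, which a node $i$ as in condition 2 observes.

(Necessity) With at most two anchors, the network can be rotated about a line through them. With three anchors and no node as in condition 2, its mirror image in the anchor plane is feasible. ∎

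**Remark 2.** The anchors form a cluster if each of them has three anchor neighbors. It then suffices that every free node has 12 paths to distinct anchors, disjoint except at their start.

Higher connectivity protects against false readings.

**Corollary 1.** *Let $p$ be generic, and let $\mathcal G$ be $(12+2f)$-connected with $n\ge13+2f$ nodes and at least four anchors. Suppose at most $f$ unknown nodes report arbitrary readings. Then $p$ is the only configuration that agrees with the anchors and reproduces the reports of all but at most $f$ nodes.*

*Proof.* Any such configuration $q$ gives the same readings as $p$ outside a set $Z$ of at most $2f$ nodes. By Theorem 1 applied to $\mathcal G-Z$, there is a similarity $\sigma$ with $q_j=\sigma(p_j)$ for $j\notin Z$.

Every node has at least 12 neighbors outside $Z$. So for $j\notin Z$, the stretch $\lambda_j$ or the matrix $O_j$ is that of $\sigma$. Let $v\in Z$. Each neighbor $j\notin Z$ confines $q_v$ either to the sphere about $q_j$ through $\sigma(p_v)$, or to the line through $q_j$ and $\sigma(p_v)$. We obtain four spheres with affinely independent centers, or two distinct lines. Hence $q_v=\sigma(p_v)$. The anchors force $\sigma$ to be the identity. ∎

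### E. Distributed Localization Algorithm

Let $f_i$ list the following quantities at node $i$: the squared distances for type 1, the squared ratios for type 2, the squared cosines for types 3 and 4, and all products $e_{ij}\cdot e_{ik}$ for type 5. Node $i$ knows $f_i(p)$. With the anchors fixed, each free node updates its estimate by

$$\dot{\hat p}_i=-\sum_{j\in\mathcal N_i\cup\{i\}}\nabla_{\hat p_i}\|f_j(\hat p)-f_j(p)\|^2 . \tag{7}$$

Node $j$ computes its term from the estimates of its neighbors, so only neighbors communicate.

**Corollary 2.** *Suppose the hypotheses of Theorem 2 and one of its two anchor conditions hold. Then $p$ is a locally exponentially stable equilibrium of (7).*

*Proof.* Let $J$ be the Jacobian of $(f_i)_i$ with respect to the free positions. Its entries are rational over $\mathbb Q$, so its rank is constant near the generic point $p$. If $J(p)$ had a nonzero kernel, the level set through $p$ would have positive dimension. Near $p$, the signs of all cosines and triple products are unchanged, so the points of this level set are feasible. This contradicts Theorem 2. Hence the linearization $-2J^TJ$ of (7) is negative definite. ∎

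### F. Discussions on the Proposed Condition

The results compare with earlier work as follows.

(i) Suppose a generic network satisfies the hypotheses of [1, Theorem 2]. Its displacement constraints are computed from the readings, so every feasible configuration satisfies them. By [1], they have only the solution $p$. Thus $\mathcal V$ is a single cluster and $\hat{\mathcal G}$ is complete. Theorem 2 also applies when such constraints determine only pieces of the network, or when none can be formed.

(ii) If all nodes measure distances, Theorem 1 reduces to the three-dimensional case of [3]. Theorem 3 below shows that allowing arbitrary mixtures does not change the optimal constant.

(iii) The work in [1] also covers nongeneric positions, and on its class of networks it gives a linear, globally convergent protocol. We do not extend these two features. Our condition requires genericity, and convergence of (7) is proved only locally.

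## V. Examples

Given a $k$-regular, $k$-connected simple graph $H$, form $H^*$ as in [4]. Replace each node by a clique of $k$ nodes, and attach its $k$ edges to different members of the clique. Deleting fewer than $k$ nodes leaves every clique nonempty and removes fewer than $k$ edges of $H$. Hence $H^*$ is $k$-connected.

In the first two examples, the positions are generic, there are four anchors, and the sensors are any mixture of types 1 to 4.

**Example 1.** The complete bipartite graphs $K_{12,r}$ with $r\ge12$, and the 12-dimensional hypercube, are 12-connected. These networks are localizable by Theorem 2. They contain no triangle, so the construction in [1] gives no displacement constraint.

**Example 2.** Take $H^*$ with $k=12$, and put the anchors in one clique. The clique assumption of [1] holds. However, every displacement constraint lies within a single clique, so the cliques without anchors can be translated without violating any of them. The criterion of [1] therefore fails, while Theorem 2 gives localizability.

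The same construction with $k=11$, together with the count of Lovász and Yemini [4], shows that our constant is optimal.

**Theorem 3.** *For every $s\ge0$, there is an 11-connected graph on which no generic network with at most $s$ anchors and at most $s$ non-distance sensors is localizable.*

*Proof.* Choose an 11-regular, 11-connected graph $H$ with $r>78s$ nodes. Harary graphs provide one for every even $r\ge12$. Then $H^*$ has $33r$ position coordinates. The squared lengths within one clique have Jacobian rank at most 27. So all squared edge lengths together have rank at most $27r+11r/2$.

Fix the positions of the anchors, and of each non-distance node and its 11 neighbors. This adds at most $39s$ equations, and the total rank stays below $33r$. The rank is constant near a generic $p$, so the solutions near $p$ form a manifold of positive dimension. All of them are feasible. ∎

## VI. Conclusion

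For generic 3-D networks with four anchors, 12 is the least vertex connectivity that guarantees localizability under every mixture of the five local sensor types. Two questions remain open here. The first is whether generic global rigidity of the graph already suffices for every mixture. The second is whether all 12-connected mixed networks admit an efficient, globally convergent distributed algorithm.
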